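\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Time}{\mathbb{T}}
\newcommand{\Alg}{\mathtt{A}}
\newcommand{\Acord}{\Alg_{\mathit{cord}}}
\newcommand{\Aindex}{\Alg_{\mathit{index}}}
\newcommand{\Aasync}{\Alg_{\mathit{async}}}
\newcommand{\Astar}{\Alg^{\star}}
\newcommand{\OPT}{\mathtt{OPT}}

\title{The Price of Robustness in Parallel Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n$ agents opens boxes in search of a treasure whose location has a known distribution. Korman and Rodeh obtained robust algorithms for this problem by giving up coordination, and asked how efficient robust algorithms can be when coordination is allowed. We answer this for agents that agree on an arbitrary random plan and then do not communicate, against an adversary that does not see their coins. The \emph{price of robustness} is the factor lost in expected time relative to agents that know the adversary's choice. It is taken for the worst distribution, ignoring additive terms that do not depend on the distribution.

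When the agents have fixed but unknown speeds, the price is exactly the reciprocal of the expected harmonic mean of $n$ independent standard exponential variables. This is $3/2$ for two agents, and $\ln n+\ln\ln n+O(1)$ in general. The result follows from a conservation law: one integral inequality is necessary for a speed-up function to be achievable, and it is also sufficient for a class of symmetric norms that contains every multiple of an $\ell_q$ norm. For total work under arbitrary asynchronous schedules, the price is the same up to an additive constant.

When the agents have equal speeds and $f$ of them silently miss the treasure, we give an optimal algorithm for every distribution and all $f<n$. It is optimal even among protocols that communicate. We compute the price exactly. It is at most $(1+\sqrt{f/n})^2$, which is asymptotically tight for any fixed fraction of faults. If the number of reliable agents is fixed and $n$ grows, the optimal time converges, for every distribution, to that of the best non-coordinating algorithm.
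\end{abstract}

\section{Introduction}

A team of $n\ge2$ agents looks for a treasure by opening boxes numbered $1,2,\ldots$. Box $x$ holds the treasure with known probability $p(x)$, and the numbering is chosen so that $p(1)\ge p(2)\ge\cdots$. A lone agent that opens one box per time unit needs expected time $\mu_p=\sum_x p(x)x$, which we assume is finite. A team of $k$ reliable agents of unit speed can deal the boxes among themselves in turn. This algorithm, $\Acord$, is optimal, and takes time $\Time_{p,k}(\Acord)=\sum_x p(x)\lceil x/k\rceil$.

Dealing out the boxes fails as soon as one agent stops or falls behind. For this reason Fraigniaud, Korman and Rodeh \cite{FKR16,KR17,FKR19} studied \emph{non-coordinating} algorithms, in which the agents run independent copies of one randomized program. If at most $f$ agents may fail, all $n$ agents simply run the program meant for $k=n-f$. Korman and Rodeh \cite{KR17} found the best such program, $\Astar$, for every $p$, and showed that it loses a factor of at most $4k^2/(k+1)^2$ to $\Acord$, up to an additive constant. In the first footnote of their paper they ask for efficient robust algorithms that are allowed to coordinate. Behind this lies the question of how much of the factor $4$ pays for robustness, and how much pays only for the lack of coordination. A second question is what can be guaranteed when there is no known number $k$ of equally fast agents to rely on. In volunteer computing, for instance, the planner may know very little about how much each machine will contribute.

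We study both questions in the following model. A \emph{plan} gives each agent an infinite sequence of boxes to open. We write $\pi_i(x)$ for the first position of box $x$ in the sequence of agent $i$, and set $\pi_i(x)=\infty$ if it does not appear. An \emph{algorithm} is any probability distribution over plans. Thus the agents have identities and shared randomness, but do not communicate during the search. An algorithm is \emph{universal} if it uses only the order of the boxes and not the values of $p$.

An adversary, who knows the algorithm but not its coins, picks a \emph{speed vector} $v\in[0,\infty)^n\setminus\{0\}$. Agent $i$ completes its $j$-th peek at time $j/v_i$, so speed $0$ represents a failed agent. With the convention $c/0=\infty$ for $c>0$, the expected running times are
\[
\Time(A,v,x)=\E\Big[\min_i \frac{\pi_i(x)}{v_i}\Big],
\qquad
\Time_p(A,v)=\sum_x p(x)\,\Time(A,v,x).
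\]
Let $D$ be a set of speed vectors. Unless stated otherwise, it is the set of all of them. A \emph{speed-up function} $\theta:D\to(0,\infty)$ is \emph{achievable} if there is $\alpha:D\to[0,\infty)$ such that, for every $p$, some algorithm $A$ satisfies
\begin{equation}\label{eq:achievable}
\Time_p(A,v)\le \alpha(v)+\frac{\mu_p}{\theta(v)}\qquad\text{for all } v\in D.
\end{equation}
Here $A$ may depend on $p$ but not on $v$, and $\alpha$ may not depend on $p$.

Write $|v|=\sum_i v_i$. Between $|v|t-n$ and $|v|t$ peeks are completed by time $t$. Hence the optimal time for agents that know $v$ lies between $\mu_p/|v|$ and $(\mu_p+n)/|v|$. The \emph{price of robustness} on $D$ is the least $b$ such that $|v|/b$ is achievable on $D$.

\subsection{Our Results}

Throughout, $E_1,\ldots,E_n$ are independent exponential variables of mean $1$, and
\[
V=(1/E_1,\ldots,1/E_n).
\]
So $n/|V|$ is the harmonic mean of the $E_i$. Our first result is the exact cost of knowing nothing about the speeds.

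\begin{theorem}\label{thm:speeds}
The price of robustness on the set of all speed vectors is
\[
C_n=\Big(\E\Big[\frac{n}{1/E_1+\cdots+1/E_n}\Big]\Big)^{-1}.
\]
A universal algorithm $A$ satisfies $\Time(A,v,x)\le C_n(x+n)/|v|$ for all $v$ and $x$. Moreover, $C_2=3/2$ and $C_n=\ln n+\ln\ln n+O(1)$.
\end{theorem}

For two agents the algorithm is short. For each box $x$, let $B_x$ be the median of three fresh uniform numbers in $[0,1]$. One agent opens the boxes in increasing order of $x/B_x$, and the other in increasing order of $x/(1-B_x)$.

Theorem~\ref{thm:speeds} is one case of a general law. Call $\theta$ a \emph{symmetric D-norm} if $\theta(v)=\E[\max_i Z_iv_i]$ for an exchangeable non-negative random vector $Z$ with $0<\E Z_1<\infty$. The name comes from extreme value theory \cite{Falk}, where one usually normalizes $\E Z_1=1$. The class is closed under sums and positive multiples, and contains $\|v\|_q$ for all $1\le q\le\infty$.

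\begin{theorem}\label{thm:law}
Every measurable achievable speed-up function satisfies
\begin{equation}\label{eq:law}
\E\Big[\frac1{\theta(V)}\Big]\ge\frac1n .
\end{equation}
Conversely, if a symmetric D-norm $\theta$ satisfies \eqref{eq:law}, then a universal algorithm $A$ satisfies $\Time(A,v,x)\le (x+n)/\theta(v)$ for all $v$ and $x$.
\end{theorem}

If every agent opens the boxes in order, the speed-up is $\max_i v_i$, and this already gives equality in \eqref{eq:law}. So any gain over the fastest agent at some speeds is paid for by a loss at others.

The price $C_n$ is unbounded in $n$. With the $\ell_q$ norm for any $q>1$ in place of the total speed, the loss is bounded, and in the limit coordination is of no help.

\begin{theorem}\label{thm:lq}
Let $1<q<\infty$ and $\kappa_q=\frac{\pi/q}{\sin(\pi/q)}$. One universal non-coordinating algorithm, which does not know $n$, achieves the speed-up $\|v\|_q/\kappa_q$ for every $n$. For each $b<\kappa_q$, the speed-up $\|v\|_q/b$ is not achievable once $n$ is large enough.
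\end{theorem}

Next we let the speeds vary. A \emph{scheduler} repeatedly chooses which agent makes the next peek, and the \emph{work} is the total number of peeks until the treasure is found.

\begin{theorem}\label{thm:async}
A universal non-coordinating algorithm that knows $n$ finds a treasure in box $x$ with expected work at most $(\ln n+\ln\ln n+O(1))x$, against every scheduler that does not see future coin flips. Conversely, suppose that for every $p$ some algorithm has expected work at most $\alpha+b\mu_p$ under every schedule fixed in advance, where $\alpha$ and $b$ do not depend on $p$. Then $b\ge C_n$.
\end{theorem}

So under full asynchrony a coordinated plan improves the factor by at most an additive constant. We do not determine the exact factor in this model.

Finally we turn to the setting of the question in \cite{KR17}. All agents have unit speed, $f$ of them are faulty, and $k=n-f\ge1$ are reliable. The speed vectors are the indicators $1_S$ of the $k$-element sets $S$. Define
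\[
\OPT_{n,k}(p)=\inf_A\max_{|S|=k}\Time_p(A,1_S),
\qquad
w(m)=\binom{n-m}{k-1}\Big/\binom nk\quad(1\le m\le n).
\]
Our algorithms tolerate crashes at arbitrary times. Our lower bounds also apply to protocols with unlimited communication if the faults are \emph{silent}, meaning that a faulty agent follows the protocol but sees every box as empty.

\begin{theorem}\label{thm:index}
Let $r_1\ge r_2\ge\cdots$ be the positive numbers among the products $p(x)w(m)$, listed with multiplicity. Then
\[
\OPT_{n,k}(p)=\sum_j r_j\lceil j/n\rceil .
\]
One algorithm attains this value and also maximizes, for every $t$, the worst-case probability of finding the treasure by time $t$.
\end{theorem}

\begin{theorem}\label{thm:faults}
The price of robustness with $k$ reliable agents out of $n$ is
\[
R_{n,k}=\frac kn\Big(\sum_{m=1}^{f+1}\sqrt{w(m)}\Big)^2\le\Big(1+\sqrt{f/n}\Big)^2 .
\]
A universal algorithm has time at most $1+R_{n,k}\Time_{p,k}(\Acord)$ for every $p$ and every set of $k$ reliable agents. As $n\to\infty$, we have $R_{n,k}\to(1+\sqrt\varphi)^2$ if $f/n\to\varphi<1$, and $R_{n,k}\to4k^2/(k+1)^2$ if $k$ is fixed.
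\end{theorem}

Thus tolerating one percent of faulty agents costs a factor of at most $1.21$, compared with almost $4$ for a large non-coordinating team. The factor $4$ is the value of $(1+\sqrt\varphi)^2$ at $\varphi=1$. At that end of the range, non-coordination becomes optimal for each distribution separately.

\begin{theorem}\label{thm:limit}
For every $p$ and every fixed $k\ge2$, $\lim_{n\to\infty}\OPT_{n,k}(p)=\Time_{p,k}(\Astar)$, the optimal expected time of $k$ non-coordinating agents.
\end{theorem}

\subsection{Related work}

The closest works are \cite{FKR16,KR17} and their journal version \cite{FKR19}. They find optimal non-coordinating algorithms for a known number of synchronous agents. Their lower bounds use the independence of the agents, and so do not cover coordinated plans. Their constant $4k^2/(k+1)^2$ and the running time of $\Astar$ appear here as limits. For search in the plane, Feinerman, Korman, Lotker and Sereni \cite{FKLS} showed that not knowing the number of identical agents costs a roughly logarithmic factor. The logarithm in $C_n$ has the same origin, namely that effort must be spread over many scales.

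Czyzowicz et al.\ \cite{CKKNO} and Kupavskii and Welzl \cite{KW} study deterministic robots with silent faults on a line and on rays. Their adversary chooses the faults knowing the trajectories and the target, so the target must be visited by $f+1$ robots. Dobrev, Kr\'alovi\v{c} and Pardubsk\'a \cite{DKP} show that crashes can be handled at asymptotically no loss if an agent can see whether a box was opened before. Our agents have no such feedback.

In information theory, $\mu_p$ is called the guesswork of $p$. Bozta\c{s} \cite{Boztas}, Salamatian et al.\ \cite{SHBCM}, and Merhav and Cohen \cite{MC} study guessing by unsynchronized agents. Independent guesses drawn proportionally to $\sqrt p$ take expected work $(\sum_x\sqrt{p(x)})^2$. By Arikan's inequality \cite{Arikan}, this is at most $(1+\ln M)\mu_p$ when there are $M$ boxes, which suffices for optimal exponents. Our factors depend on the number of agents and not on $M$. Our lower bounds borrow Arikan's device of bounding a sum of reciprocal positions by a harmonic number.

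Malewicz, Russell and Shvartsman \cite{MRS} design task orders that limit duplicated work among disconnected processors, with all tasks equally important. In speed-robust scheduling \cite{EHMNSS,BMW}, jobs are grouped before the speeds are known, but the groups are assigned after the speeds are revealed.

We use three classical tools. These are de Haan's representation of max-stable vectors \cite{deHaan}, K\"onig's edge colouring theorem \cite{Konig}, and the rule of search theory that orders peeks by their marginal probability of success \cite{Stone}.

\section{From Algorithms to Rates}\label{sec:rates}

\subsection{Preliminaries}

For non-negative vectors $a$ and $v$ write
\[
[a,v]=\max_i a_iv_i .
\]
A \emph{rate vector} is a random vector $a\in[0,\infty)^n$ with $\E a_i\le1$ for every $i$. Informally, agent $i$ will open box $x$ at about position $x/a_i$, so that the team reaches it at about time $x/[a,v]$. We write $H_M=\sum_{j=1}^M1/j$.

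Every rate vector $a$ defines a universal algorithm $\Alg_a$.
\begin{quote}
For each box $y$, draw an independent copy $a(y)$ of $a$. Agent $i$ gives box $y$ the \emph{key} $y/a_i(y)$, and opens the boxes of finite key in increasing order of key. Ties go to the smaller box. An agent that runs out of boxes keeps opening box $1$.
\end{quote}
For $u<\infty$, the expected number of boxes to which agent $i$ gives a key of at most $u$ is
\begin{equation}\label{eq:load}
\sum_{y\ge1}\Pr[ua_i\ge y]=\E\lfloor ua_i\rfloor\le u .
\end{equation}
These numbers are therefore finite almost surely, and the order is well defined. If the coordinates of $a$ are independent and identically distributed, then $\Alg_a$ is non-coordinating.

\subsection{Main Lemma}

These algorithms achieve everything that is achievable, although they do not use the values of $p$.

\begin{lemma}\label{lem:main}
A function $\theta:D\to(0,\infty)$ is achievable if and only if some rate vector $a$ satisfies
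\begin{equation}\label{eq:rate}
\E\Big[\frac1{[a,v]}\Big]\le\frac1{\theta(v)}\qquad\text{for all }v\in D.
\end{equation}
In that case, for all $v\in D$ and all $x$,
\[
\Time(\Alg_a,v,x)\le\frac1{v_{\min}}+\frac x{\theta(v)},
\]
where $v_{\min}$ is the least positive coordinate of $v$. If all $a_i\le n$ almost surely, then also $\Time(\Alg_a,v,x)\le(x+n)/\theta(v)$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:rate}, and fix $v\in D$ and $x$. Condition on $a(x)$, and let $i$ be the first index that maximizes $a_i(x)v_i$. By \eqref{eq:rate} this maximum is positive almost surely. The keys of the other boxes are independent of $a(x)$, so \eqref{eq:load} gives
\[
\E\Big[\frac{\pi_i(x)}{v_i}\;\Big|\;a(x)\Big]
\le\frac1{v_i}\Big(1+\frac x{a_i(x)}\Big)
=\frac1{v_i}+\frac x{[a(x),v]} .
\]
We have $1/v_i\le1/v_{\min}$, and also $1/v_i=a_i(x)/[a(x),v]$. Taking expectations proves both bounds. Averaging over $p$ shows that $\theta$ is achievable.

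Now let $\theta$ be achievable, with additive term $\alpha$. For an integer $M$, let $\zeta_M=\sum_{x\le M}x^{-2}<2$, and let $p_M(x)=1/(\zeta_Mx^2)$ for $x\le M$. Then $\mu_{p_M}=H_M/\zeta_M$. Let $A_M$ satisfy \eqref{eq:achievable} for $p_M$.

Draw a plan $\pi$ from $A_M$. Independently, draw $X\in\{1,\ldots,M\}$ with $\Pr[X=x]=1/(xH_M)$. Put $a^M_i=X/\pi_i(X)$, which is $0$ if $\pi_i(X)=\infty$. The finite values among $\pi_i(1),\ldots,\pi_i(M)$ are distinct positive integers, and so
\[
\E a_i^M=\frac1{H_M}\,\E\sum_{x\le M}\frac1{\pi_i(x)}\le1 .
\]
Also, for every $v\in D$,
\[
\E\Big[\frac1{[a^M,v]}\Big]
=\frac1{H_M}\sum_{x\le M}\frac{\Time(A_M,v,x)}{x^2}
=\frac{\zeta_M}{H_M}\,\Time_{p_M}(A_M,v)
\le\frac{2\alpha(v)}{H_M}+\frac1{\theta(v)} .
\]
By Markov's inequality the laws of the $a^M$ are tight. Hence a subsequence, chosen independently of $v$, converges in distribution to a random vector $a$. The functions $u\mapsto u_i$ and $u\mapsto1/[u,v]$ are lower semicontinuous with values in $[0,\infty]$. The expectation of each at $a$ is therefore at most the lower limit of its expectations along the subsequence. Since $H_M\to\infty$, the vector $a$ is a rate vector and satisfies \eqref{eq:rate}.
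\end{proof}

\section{Speeds are Unknown}\label{sec:speeds}

By Lemma~\ref{lem:main}, we face a game in which the algorithm picks rates $a$, the adversary picks speeds $v$, and the cost is $1/[a,v]$. The cost is symmetric in $a$ and $v$, and both players will use the same identity. For a fixed non-negative vector $u\neq0$, the variable $1/[u,V]=\min_iE_i/u_i$ is exponential with rate $|u|$. Therefore
\begin{equation}\label{eq:frechet}
\E\Big[\frac1{[u,V]}\Big]=\frac1{|u|}.
\end{equation}
For $u=0$ both sides are infinite. Below, $V$ is always independent of the other random vectors, and expectations of non-negative quantities are exchanged by Tonelli's theorem.

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:law}, necessity]
Let $\theta$ be achievable, and let $a$ be given by Lemma~\ref{lem:main}. By \eqref{eq:rate}, \eqref{eq:frechet} and Jensen's inequality,
\begin{equation}\label{eq:chain}
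\E\Big[\frac1{\theta(V)}\Big]\ge\E\Big[\frac1{[a,V]}\Big]=\E\Big[\frac1{|a|}\Big]\ge\frac1{\E|a|}\ge\frac1n ,
\end{equation}
as required.
\end{proof}

One consequence is that a speed-up which never falls below that of the fastest agent can never exceed it.

\begin{observation}
If $\theta$ is achievable and $\theta(v)\ge\|v\|_\infty$ for all $v$, then $\theta(v)=\|v\|_\infty$ for all $v$.
\end{observation}

\begin{proof}
Let $a$ be given by Lemma~\ref{lem:main}, and put $F(v)=\E[1/[a,v]]$. Then $F(v)\le1/\theta(v)\le1/\|v\|_\infty$. By \eqref{eq:chain}, $\E F(V)\ge1/n=\E[1/\|V\|_\infty]$. So $F(v)=1/\|v\|_\infty$ for almost every $v$. Since $F$ is non-increasing in each coordinate, approaching any $v$ from above through such points gives $F(v)\ge1/\|v\|_\infty$.
\end{proof}

\subsection{Upper Bound}

By \eqref{eq:frechet}, using $V$ itself as the rates would give the perfect speed-up $|v|$. But its coordinates have infinite mean. Rescaling each sample to have sum $n$ repairs the mean and changes the cost by a random factor. The next lemma cancels that factor by a change of measure.

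\begin{lemma}\label{lem:tilt}
Let $\theta$ be a speed-up function. Let $U\in(0,\infty)^n$ be an exchangeable random vector with $\E[1/[U,v]]=1/\theta(v)$ for every speed vector $v$. Then $c=n\,\E[1/\theta(V)]$ is positive and finite, and there is a rate vector $a$ with $|a|=n$ and
\[
\E\Big[\frac1{[a,v]}\Big]=\frac1{c\,\theta(v)}\qquad\text{for all }v.
\]
Consequently $c\,\theta$ is the largest achievable multiple of $\theta$.
\end{lemma}

\begin{proof}
Averaging first over $U$ and then first over $V$, we get
\begin{equation}\label{eq:dual}
c=n\,\E\Big[\frac1{[U,V]}\Big]=\E\Big[\frac n{|U|}\Big].
\end{equation}
This is positive, and is at most $n\,\E[1/U_1]=n/\theta(1,0,\ldots,0)<\infty$.

By \eqref{eq:dual}, $n/(c|u|)$ is a probability density with respect to the law of $U$. Let $\tilde U$ have this density, and put $a=n\tilde U/|\tilde U|$. The vector $a$ is exchangeable and has sum $n$, so $\E a_i=1$. For every $v$,
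\[
\E\Big[\frac1{[a,v]}\Big]
=\E\Big[\frac n{c|U|}\cdot\frac{|U|}{n[U,v]}\Big]
=\frac1{c\,\theta(v)} .
\]
By Lemma~\ref{lem:main}, $c\,\theta$ is achievable. It gives equality in \eqref{eq:law}, so no larger multiple is achievable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speeds}]
By \eqref{eq:frechet}, Lemma~\ref{lem:tilt} applies with $\theta(v)=|v|$ and with $U$ a copy of $V$. Here $c=\E[n/|V|]=1/C_n$, so the price is $C_n$. The time bound is the last statement of Lemma~\ref{lem:main}.

For $n=2$, write $E_1=G(1-B)$ and $E_2=GB$. Then $G=E_1+E_2$ has mean $2$, and $B$ is uniform on $[0,1]$ and independent of $G$. The harmonic mean is $2GB(1-B)$, with expectation $2/3$. So $C_2=3/2$. After the change of measure, $B$ has density $6z(1-z)$ on $[0,1]$, and $a=(2B,2(1-B))$. This is the algorithm described in the introduction.

The bound $C_n\le\ln n+\ln\ln n+O(1)$ follows from the two parts of Theorem~\ref{thm:async}, whose proof below does not use it. The matching lower bound is proved in Appendix~\ref{apx:Cn}.
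\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}, sufficiency]
Let $\theta(v)=\E[Z,v]$ be a symmetric D-norm. We use de Haan's construction \cite{deHaan}. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate $1$ on $(0,\infty)$. Let $Z^1,Z^2,\ldots$ be independent copies of $Z$, independent of the process, and put $U_i=\sup_jZ^j_i/\Gamma_j$. Then $U$ is exchangeable.

Fix $v$ and $t>0$. The event $1/[U,v]\ge t$ says that no $j$ has $\Gamma_j<t[Z^j,v]$. The number of such $j$ is Poisson with mean $t\theta(v)$. So $1/[U,v]$ is exponential with rate $\theta(v)$, and has mean $1/\theta(v)$. Taking $v$ to be a unit vector shows that $0<U_i<\infty$ almost surely. Hence Lemma~\ref{lem:tilt} applies, and \eqref{eq:law} says that $c\ge1$. Lemma~\ref{lem:main} now gives $\Time(\Alg_a,v,x)\le(x+n)/\theta(v)$.
\end{proof}

\subsection{Unboundedly Many Agents}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
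Let $E'_1,\ldots,E'_n$ be fresh standard exponential variables, and put
\[
a_i=(E'_i)^{-1/q}\big/\,\Gamma(1-1/q).
\]
These are independent and have mean $1$, and their law does not depend on $n$. The variable $\min_iE'_i/v_i^q$ is exponential with rate $\|v\|_q^q$, so $[a,v]$ has the same law as $\|v\|_q\,a_1$. By the reflection formula,
\[
\E\Big[\frac1{[a,v]}\Big]=\frac{\Gamma(1-1/q)\,\Gamma(1+1/q)}{\|v\|_q}=\frac{\kappa_q}{\|v\|_q}.
\]
So the non-coordinating algorithm $\Alg_a$ achieves $\theta(v)=\|v\|_q/\kappa_q$.

Apply Lemma~\ref{lem:tilt} with $U=a$. By \eqref{eq:dual}, the largest achievable multiple of $\theta$ is $c_n\theta$, where $c_n=\E[n/|a|]$. By the law of large numbers, $n/|a|\to1$ almost surely. Also $n/|a|\le\frac1n\sum_i1/a_i$, and the right side has a second moment bounded uniformly in $n$. Hence $c_n\to1$, which proves the second statement.
\end{proof}

Taking $Z=a$ also shows that $\|v\|_q$ is a symmetric D-norm. For $q=1$ take $Z$ to be $n$ times a uniformly random unit coordinate vector, and for $q=\infty$ take $Z=(1,\ldots,1)$.

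\subsection{Arbitrary Schedules}

Let $g$ be the least positive integer with $g\ge1+\ln(ng)$. For large $n$ the integer $\lceil\ln n+\ln\ln n+2\rceil$ satisfies this inequality, so $g\le\ln n+\ln\ln n+O(1)$. In Algorithm $\Aasync$, each agent works through rounds $y=1,2,\ldots$ at its own pace.
\begin{quote}
In round $y$, make $g$ independent random peeks, and then open box $y$. A random peek picks each $x\in\{y,\ldots,ngy\}$ with probability $1/(gx)$, and gives any remaining probability to box $y$.
\end{quote}
The listed probabilities sum to at most $(1+\ln(ng))/g\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:async}]
Let the treasure be in box $x$. Until it is found, every agent is in a round $y\le x$. Call a random peek \emph{early} if its round satisfies $ngy<x$. Each agent makes fewer than $x/n$ early peeks, so there are fewer than $x$ in total.

Every other random peek has $y\le x\le ngy$. Given the past, it succeeds with probability at least $1/(gx)$, whichever agent makes it. So the expected number of these peeks is at most $gx$. Finally, each non-random peek follows $g$ random ones by the same agent. The expected work is therefore at most
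\[
(1+1/g)(g+1)x\le(g+3)x .
\]

For the converse, fix a speed vector $v$, and schedule the peeks in order of their completion times, breaking ties by the index of the agent. Suppose that the treasure is found at time $T$ with work $W$. Agent $i$ completed at least $v_iT-1$ peeks strictly before $T$, and so $T\le(W+n)/|v|$. The assumed bound on the work thus makes $|v|/b$ achievable. Hence $b\ge C_n$.
\end{proof}

\section{Some Agents are Faulty}\label{sec:faults}

\subsection{Preliminaries}

We first justify the two remarks on the fault model. An agent that crashes after some time contributes at least as much to a plan as one that never starts. So our upper bounds hold for crashes at arbitrary times.

Now take any protocol with communication, and let the faults be silent. Fix its coins, and run it with every box reported empty. This produces a plan. A real execution follows that plan until a reliable agent opens the box with the treasure. So the protocol has the same running time as an algorithm in our sense.

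Fix an order of the agents, and let $S$ be a uniformly random $k$-element set. Let $J$ be the position of the first member of $S$. Then
\[
\Pr[J=m]=w(m).
\]
The function $w$ is non-increasing, and is positive exactly for $m\le f+1$. A given set of $c$ agents meets $S$ with probability $w(1)+\cdots+w(c)$. The same holds if $S$ is fixed and the $c$ agents are chosen uniformly.

\subsection{Optimal Algorithm}

Think of the pair $(x,m)$ as a visit to box $x$ by an $m$-th distinct agent. Its value is $p(x)w(m)$. We would like to carry out the $n$ most valuable remaining pairs at each step. The difficulty is that visits to the same box must be made by different agents. Algorithm $\Aindex$ arranges this as follows.
\begin{enumerate}
\item List the pairs of positive value in non-increasing order of value, breaking ties in favour of smaller $m$. This is possible because the values sum to $1$.
\item Form a bipartite multigraph between boxes and time steps. If the $j$-th pair is $(x,m)$, add an edge between box $x$ and step $\lceil j/n\rceil$.
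\item Colour the edges with $n$ colours so that edges sharing a vertex have different colours.
\item Match colours to agents by a uniformly random bijection. An agent opens box $x$ at step $t$ if an edge between $x$ and $t$ has its colour. If it has no edge at step $t$, it opens box $1$.
\end{enumerate}
All degrees are at most $n$. K\"onig's theorem \cite{Konig} states that every finite bipartite multigraph of maximum degree at most $n$ has a colouring as in step 3. The countable case follows by compactness.

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Extend the sequence $r_j$ by zeros if it is finite. Fix $t$ and a reliable set $S$. Suppose that $c$ of the first $nt$ pairs involve box $x$. These are $(x,1),\ldots,(x,c)$, and $\Aindex$ gives them to a uniformly random set of $c$ distinct agents. So a reliable agent opens $x$ by time $t$ with probability at least $w(1)+\cdots+w(c)$. Summing over $x$, the algorithm succeeds by time $t$ with probability at least $r_1+\cdots+r_{nt}$.

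Now fix any plan, and let $c_x$ be the number of agents that open $x$ by time $t$. Then $\sum_xc_x\le nt$. For uniformly random $S$, the probability of success by time $t$ is
\[
\sum_xp(x)\sum_{m\le c_x}w(m)\le r_1+\cdots+r_{nt},
\]
because the left side adds up the values of at most $nt$ different pairs. The same bound holds for a random plan. This proves optimality at each deadline. Summing the failure probabilities over $t\ge0$, every algorithm has, on average over $S$, expected time at least
\[
\sum_{t\ge0}\sum_{j>nt}r_j=\sum_jr_j\lceil j/n\rceil .
\]
The time of $\Aindex$ is at most this value for every $S$.
\end{proof}

Take, for example, the distribution $p=(1/2,1/3,1/6)$ used in \cite{KR17}, with three agents of which one is faulty. Then $w=(2/3,1/3,0)$, and $\Aindex$ hands out the sequences $(1,2)$, $(1,3)$ and $(2,3)$ at random. Its expected time is $23/18\approx1.28$. Running $\Astar$ with $k=2$ takes about $1.46$, and two coordinated agents known to be reliable take $7/6\approx1.17$.

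\subsection{The Price of Faults}

\begin{proof}[Proof of Theorem~\ref{thm:faults}]
Let $s=\sum_m\sqrt{w(m)}$, so that $R_{n,k}=ks^2/n$. Let $a$ be a uniformly random permutation of the $n$ numbers $n\sqrt{w(m)}/s$. These sum to $n$, so $a$ is a rate vector. For every $k$-element set $S$, the variable $[a,1_S]$ has the law of $n\sqrt{w(J)}/s$. Hence
\[
\E\Big[\frac1{[a,1_S]}\Big]=\sum_{m\le f+1}w(m)\frac s{n\sqrt{w(m)}}=\frac{s^2}n=\frac{R_{n,k}}k .
\]
Lemma~\ref{lem:main} gives $\Time(\Alg_a,1_S,x)\le1+R_{n,k}x/k$. Averaging over $p$ gives the stated time bound.

Conversely, let $a$ be any rate vector, with sorted coordinates $a_{(1)}\ge\cdots\ge a_{(n)}$. For an independent uniformly random $S$, the inequalities of Cauchy--Schwarz and Jensen give
\[
\E\Big[\frac1{[a,1_S]}\Big]=\E\sum_{m\le f+1}\frac{w(m)}{a_{(m)}}\ge\E\Big[\frac{s^2}{|a|}\Big]\ge\frac{s^2}n .
\]
By Lemma~\ref{lem:main}, the price is at least $R_{n,k}$. The upper bound on $R_{n,k}$ and its two limits are computed in Appendix~\ref{apx:R}.
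\end{proof}

The same method applies when the number of faults is unknown. The following is proved in Appendix~\ref{apx:unknown}.

\begin{claim}\label{clm:unknown}
The price of robustness on $\{1_S:S\ne\emptyset\}$ is between $H_n-2$ and $H_n$.
\end{claim}

Comparing with Theorem~\ref{thm:speeds}, agents that may be slow are costlier than agents that may only fail, by an additive $\ln\ln n+O(1)$ in the price.

\subsection{Non-Coordination as a Limit}

We use the following result of \cite[Section 3]{KR17}. For $k\ge2$ and each integer $t\ge0$, let
\[
\ell(t)=\min\Big\{\sum_xp(x)N(x)^k\;:\;0\le N(x)\le1\text{ for all }x,\ \ \sum_x(1-N(x))\le t\Big\}.
\]
Then $k$ agents running $\Astar$ fail to find the treasure by time $t$ with probability exactly $\ell(t)$. In particular, $\Time_{p,k}(\Astar)=\sum_{t\ge0}\ell(t)$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
If all $n$ agents run $\Astar$ independently, we get $\OPT_{n,k}(p)\le\Time_{p,k}(\Astar)$.

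For the other direction, fix a plan and a time $t$, and let $c_x$ be the number of agents that open $x$ by time $t$. The function $N(x)=1-c_x/n$ is feasible in the definition of $\ell(t)$. So $k$ agents drawn uniformly with replacement all miss the treasure with probability at least $\ell(t)$. They are distinct except with probability at most $k^2/n$, and when distinct they form a uniform $k$-element set. Hence a uniform $k$-element set misses the treasure by time $t$ with probability at least $\ell(t)-k^2/n$. Therefore
\[
\OPT_{n,k}(p)\ge\sum_{t\ge0}\max\{0,\ \ell(t)-k^2/n\}.
\]
By monotone convergence, the right side tends to $\sum_t\ell(t)$.
\end{proof}

\appendix
\section*{Appendix}

\section{Lower Bounding $C_n$}\label{apx:Cn}

\begin{claim}
$C_n\ge\ln n+\ln\ln n-O(1)$.
\end{claim}

\begin{proof}
Assume $n\ge3$. Put $L=\ln n$ and $\lambda=L+\ln L$, so that $L\le\lambda\le2L$. Let $Y=|V|/n$. Then
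\[
\frac1{C_n}=\E\Big[\frac1Y\Big]=\int_0^\infty\E e^{-sY}\,ds .
\]
Let $W=\min(V_1,nL)$. The probability $\Pr[V_1>u]=1-e^{-1/u}$ lies between $1/(1+u)$ and $1/u$. Integrating over $0<u<nL$ gives
\[
\E W\ge\ln(1+nL)\ge\lambda,\qquad \E W^2\le2nL .
\]
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\[
\E e^{-sY}\le\big(\E e^{-sW/n}\big)^n\le\Big(1-\frac{s\lambda}n+\frac{s^2L}n\Big)^n\le e^{-s\lambda+s^2L}.
\]
For $s\le1/2$ the last exponent is at most $-sL/2$. Using $e^z\le1+ze^z$ with $z=s^2L$,
\[
\int_0^{1/2}\E e^{-sY}\,ds\le\int_0^\infty e^{-s\lambda}\,ds+L\int_0^\infty s^2e^{-sL/2}\,ds=\frac1\lambda+\frac{16}{L^2}.
\]
For the rest of the integral, note that $\E e^{-Y}\le\E e^{-Y/2}\le e^{-L/4}$. Also, $1/Y$ is at most the arithmetic mean of the $E_i$, so $\E[Y^{-2}]\le2$. By Cauchy--Schwarz,
\[
\int_{1/2}^\infty\E e^{-sY}\,ds=\E\Big[\frac{e^{-Y/2}}Y\Big]\le\sqrt2\,e^{-L/8}.
\]
Thus $1/C_n\le1/\lambda+O(1/L^2)$. As $\lambda\le2L$, this gives $C_n\ge\lambda-O(1)$.
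\end{proof}

\section{Estimating $R_{n,k}$}\label{apx:R}

\subsection{The Upper Bound}

If $f=0$ then $R_{n,k}=1$. Otherwise put $\varphi=f/n\in(0,1)$. For $m\le f$,
\begin{equation}\label{eq:tail}
\Pr[J>m]=\prod_{j=0}^{m-1}\frac{f-j}{n-j}\le\varphi^m ,
\end{equation}
and $\Pr[J>m]=0$ for $m>f$. So $J$ is stochastically dominated by the geometric variable that equals $m$ with probability $(1-\varphi)\varphi^{m-1}$. By Cauchy--Schwarz, and since $\varphi^{-(m-1)/2}$ increases with $m$,
\[
\Big(\sum_m\sqrt{w(m)}\Big)^2
\le\Big(\sum_{m\ge1}\varphi^{(m-1)/2}\Big)\,\E\big[\varphi^{-(J-1)/2}\big]
\le\frac1{1-\sqrt\varphi}\cdot\frac{1-\varphi}{1-\sqrt\varphi}.
\]
Multiplying by $k/n=1-\varphi$ gives $R_{n,k}\le(1+\sqrt\varphi)^2$.

\subsection{The Two Limits}

Suppose $n\to\infty$ and $f/n\to\varphi<1$. By \eqref{eq:tail}, $w(m)\to(1-\varphi)\varphi^{m-1}$ for each fixed $m$. By Fatou's lemma,
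\[
\liminf R_{n,k}\ge(1-\varphi)\Big(\frac{\sqrt{1-\varphi}}{1-\sqrt\varphi}\Big)^2=(1+\sqrt\varphi)^2 .
\]
This matches the upper bound.

Now fix $k$. For $m\le f+1$,
\[
n\,w(m)=k\prod_{j=1}^{k-1}\frac{n-m-j+1}{n-j}.
\]
Hence $n\,w(m)=k(1-m/n)^{k-1}+O(1/n)$, uniformly over $1\le m\le n$. By convergence of Riemann sums,
\[
R_{n,k}=k\Big(\frac1n\sum_{m=1}^n\sqrt{n\,w(m)}\Big)^2\longrightarrow
k\Big(\int_0^1\sqrt k\,(1-u)^{(k-1)/2}\,du\Big)^2=\frac{4k^2}{(k+1)^2}.
\]

\section{Unknown Number of Faults}\label{apx:unknown}

\begin{proof}[Proof of Claim~\ref{clm:unknown}]
Write $w_k$ and $J_k$ to show the dependence on $k$. Recall that $\E J_k=(n+1)/(k+1)$. Let $a$ be a uniformly random permutation of the numbers $n/(mH_n)$, for $1\le m\le n$. This is a rate vector. For every $S$ of size $k\ge1$,
\[
\E\Big[\frac1{[a,1_S]}\Big]=\frac{H_n}n\cdot\frac{n+1}{k+1}\le\frac{H_n}k .
\]
By Lemma~\ref{lem:main}, the price is at most $H_n$.

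For the lower bound we need the identity
\[
\sum_{k=1}^nw_k(m)=\frac{n+1}{m(m+1)}.
\]
To see it, pick $u$ uniformly in $[0,1]$, and make each agent reliable independently with probability $u$. The number of reliable agents is uniform on $\{0,\ldots,n\}$, and given this number, the reliable set is uniform. The first reliable agent is in position $m$ with probability $\int_0^1u(1-u)^{m-1}\,du=1/(m(m+1))$.

Suppose that $|S|/b$ is achievable, and let $a$ be given by Lemma~\ref{lem:main}. Averaging over the sets of size $k$ gives $\E\sum_mw_k(m)/a_{(m)}\le b/k$, where terms with $w_k(m)=0$ are omitted. Sum over $k$, and apply the inequalities of Cauchy--Schwarz and Jensen:
\[
bH_n\ge(n+1)\,\E\sum_{m=1}^n\frac1{m(m+1)\,a_{(m)}}
\ge\frac{n+1}n\Big(\sum_{m=1}^n\frac1{\sqrt{m(m+1)}}\Big)^2\ge(H_n-1)^2 .
\]
Therefore $b\ge H_n-2$.
\end{proof}

\end{document}
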